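# Weight Decay Supplies the Missing Curvature of Layer-Wise Natural Gradient Descent in Linear and Polynomial Bottleneck Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer-wise natural gradient descent (LNGD) computes curvature without back-propagation, so it lacks the backward Kronecker factor of KFAC. We show that decoupled weight decay can restore this factor.

We study networks of any depth whose hidden layers are linear and of equal width. The read-out is either linear, on arbitrary data with a spectral gap, or polynomial, on Gaussian inputs with a multi-index polynomial target in which no two Hermite degrees differ by two. Layers are updated in turn, with exact gradients and no damping. The output layer starts at zero and takes a full natural gradient step before it decays.

We prove an exact identity showing that the first-layer weights store a moving average of the backward factor and that the update applies its inverse. Suppose the first layer is random and orthonormal in whitened coordinates, the middle layers are generic, and the learning and decay rates are suitably small. Then LNGD converges to the global optimum, up to a known shrinkage of the output. The number of sweeps is polylogarithmic in the condition number $\kappa$, independent of depth, and, for fixed degree, polynomial in the dimension and the inverse gap. Every backward factor converges to a multiple of the identity. Without weight decay, an example needs $\Omega(\sqrt\kappa)$ sweeps for every constant hidden learning rate.

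## 1 Introduction

Second-order optimizers are meant to make training insensitive to ill-conditioning. Natural gradient descent [2] preconditions with the Fisher information matrix, which is too large to invert. KFAC [3] replaces the block of each layer by a Kronecker product of two factors. The *forward factor* is the covariance of the layer's inputs. The *backward factor* measures how strongly the network output responds to the layer's output, and it is obtained by back-propagation.

Liu, Li, Gao and Wang [1] proposed LNGD, which gives each layer its own Gaussian predictive distribution. Its curvature matrix for a layer therefore contains no information about later layers. Even so, LNGD needs fewer epochs than KFAC in their experiments. Natural neural networks [4] and FOOF [5] also work well without a backward factor. Why does discarding half of the curvature cost so little?

Existing theory does not answer this. The convergence proof in [1] uses a full matrix for the second factor (its Eq. (19)) and, like [6, 7], keeps the weights near their initial values. When features must be learned, guarantees that are insensitive to the conditioning of the target use the exact Fisher matrix [8] or explicitly invert both factors [9, 10, 11]. The guarantee for input whitening alone [12] depends polynomially on that conditioning.

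In this paper, we find an answer in weight decay, which the experiments of [1] use but its analysis omits. For the networks of Section 2, our contributions are as follows.

- **An exact identity.** With decoupled weight decay [13], the first layer takes a KFAC step whose backward factor is a moving average stored in its own weights. This factor is never formed explicitly (Theorem 1).
- **A global rate.** From a random orthonormal first layer, with small learning and decay rates, the number of sweeps is polylogarithmic in $\kappa$ and independent of depth. All backward factors converge to a multiple of the identity, so training makes the LNGD matrix proportional to the KFAC matrix (Theorem 2).
- **Convergence without tuning.** For linear networks whose target has distinct positive singular values in all input directions, convergence holds for every hidden learning rate, every decay rate in $(0,1)$ and almost all hidden weights (Theorem 3).
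- **An exponential separation.** Without weight decay, an example needs $\Omega(\sqrt\kappa)$ sweeps for every constant hidden learning rate. With weight decay, $O(\log^{5/2}\kappa)$ sweeps suffice (Theorem 4).

To our knowledge, this is the first global feature-learning guarantee that is polylogarithmic in $\kappa$ for a method that preconditions only with input covariances.

Section 2 describes the models, and Section 3 states the algorithm and the main results. Section 4 shows what fails when two of the hypotheses are removed. Section 5 concludes. Proofs and further comparisons are in the appendices.

## 2 Notations and Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $V^+$ for the pseudoinverse. For $f:\mathbb R^d\to\mathbb R^q$, the gradient $\nabla f$ is a $d\times q$ matrix. A prime marks the next iterate.

Let $(x,y)\in\mathbb R^d\times\mathbb R^q$ have finite second moments, with $\Sigma=\mathbb E[xx^\top]\succ0$. For $L\ge2$ and $1\le r<d$, consider
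$$z_0=x,\qquad z_l=W_lz_{l-1}\in\mathbb R^r\quad(1\le l<L),\qquad f(x)=W_L\,\psi(z_{L-1}),$$
with loss $h=\frac12\mathbb E\|f(x)-y\|^2$. Here $\psi$ is a fixed feature map.

Let $\Phi_l$ be the second-moment matrix of the vector that $W_l$ multiplies. Let $B_l=\mathbb E[J_l^\top J_l]$, where $J_l=\partial f/\partial z_l$, and let $B_L=I$. KFAC uses the blocks $\Phi_l\otimes B_l$. We place the layer-wise Gaussian distributions of LNGD on $z_1,\dots,z_{L-1}$ and $f$. Eqs. (4) and (5) of [1] then give the blocks $\Phi_l\otimes I$.

The algorithm below is invariant under $x\mapsto\Sigma^{-1/2}x$, $W_1\mapsto W_1\Sigma^{1/2}$. We work in these whitened coordinates throughout, so $\Sigma=I$. For an orthogonal projector $\Pi$, let $f_\Pi$ be the least-squares predictor that the read-out can build from $\Pi x$.

**Model A (linear read-out).** Here $\psi(z)=z$ and $p=1$. The distribution is arbitrary and may be a finite data set. With $M=\mathbb E[yx^\top]$ we have $f_\Pi(x)=M\Pi x$. We set $C(\Pi)=M^\top M$ for all $\Pi$.

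**Model B (polynomial read-out).** Here $x$ is centered Gaussian and $\psi$ lists all monomials of degree at most $p$. The target $f^*=\mathbb E[y\mid x]$ is a polynomial of degree at most $p$, and no two degrees in its Hermite expansion differ by exactly two. Examples are all centered quadratics and all targets of a single Hermite degree. We have $f_\Pi=\mathbb E[f^*\mid\Pi x]$. We set
$$C(\Pi)=\mathbb E[\bar g\bar g^\top],\qquad \bar g=\mathbb E[\nabla f^*\mid\Pi x].$$
We assume that $C(I)$ has rank $r$, which means that $f^*$ depends on exactly $r$ directions.

In both models, let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $C(I)$. We assume $\lambda_r>\lambda_{r+1}$ and put $g=1-\lambda_{r+1}/\lambda_r$, so $g=1$ in Model B. The first layer must learn the top $r$-dimensional eigenspace $\mathcal U$. The excess loss is
$$\mathcal E(\Pi)=\mathbb E\|f_\Pi-y\|^2-\min_f\mathbb E\|f-y\|^2,$$
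where the minimum is over all networks of the given shape.

Choose coordinates in which $\mathcal U$ is spanned by the first $r$ axes. If $\Pi=QQ^\top$ with $Q^\top Q=I_r$, split $Q$ into its top $r$ rows $Q_1$ and the remaining rows $Q_2$. Put $Z=Q_2Q_1^{-1}$. Its nonzero singular values are the tangents of the nonzero principal angles to $\mathcal U$, and $Q_1Q_1^\top=(I+Z^\top Z)^{-1}$.

## 3 LNGD with Weight Decay: An Implicit Two-Factor Optimizer

### 3.1 Algorithm Schema

We keep the layer-by-layer loop of [1, Algorithm 1]. As in the analysis there, the rates are constant, and there is no damping, momentum or explicit averaging.

> **Algorithm 1.** LNGD with decoupled weight decay.
>
> **Input:** hidden learning rate $\alpha>0$ and decay rate $\beta\in[0,1)$. Put $\gamma=1-\beta$.
>
> Initialize $W_L=0$. In each sweep, always using the current weights:
>
> 1. For $l=1,\dots,L-1$, set $W_l\leftarrow\gamma W_l-\alpha\,\nabla_{W_l}h\;\Phi_l^{-1}$.
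> 2. Set $W_L\leftarrow\gamma\,(W_L-\nabla_{W_L}h\;\Phi_L^{-1})$.

We call the algorithm *well defined* if all hidden weight matrices keep full rank. Step 2 is a least-squares fit followed by decay. Hence $f=\gamma f_\Pi$ after every sweep, where $\Pi$ projects onto the row space of $W_1$.

The first sweep only rescales the hidden layers, and we give its result the index $k=0$. Thus $\mathcal E_k=\mathcal E(\Pi_k)$ is the excess loss of the rescaled network $f/\gamma$. We write
$$K_l=(\alpha/\gamma)B_l$$
for the normalized backward factor at the end of a sweep. When $K_l=I$, the preconditioner $\alpha(\Phi_l\otimes I)^{-1}$ equals the KFAC preconditioner $\gamma(\Phi_l\otimes B_l)^{-1}$.

### 3.2 The Implicit Backward Factor

After a sweep, write $W_1^\top=\sqrt{\alpha\gamma}\,QA$ with $Q^\top Q=I_r$, and put
$$S=AA^\top,\qquad C=C(\Pi),\qquad H=Q^\top CQ.$$
If $f_\Pi$ is represented with the orthonormal first layer $Q^\top$, then its backward factor is $H$, and the negative gradient of its loss in $Q$ is $(I-\Pi)CQ$.

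**Theorem 1.** *In Models A and B, suppose that Algorithm 1 is well defined. Put*
$$P=\gamma S+\beta H,\qquad T=(I-\Pi)CQ\,P^{-1},\qquad N=I+T^\top T.$$
*Then, at every depth, the next sweep gives $A'=N^{1/2}PA^{-\top}$ and*
$$Q'=(Q+T)N^{-1/2},\tag{1}$$
$$S'=N^{1/2}\big[(1-2\beta)S+2\beta H+\beta^2(S-H)S^{-1}(S-H)\big]N^{1/2}.\tag{2}$$

*Proof.* See Appendix B. □

Up to terms of second order in $\beta$ and $T$, Eq. (2) makes $S$ an exponential moving average of the backward factor. Eq. (1) is a KFAC step that uses this average.

The reason is that decay leaves a residual proportional to the network's own output. The ordinary gradient of that residual writes the backward factor into the weights.

### 3.3 Convergence Analysis

A moving average could lag far behind an ill-conditioned matrix whose eigenvectors rotate. Our main result shows that the lag $S-H$ stays close to a scalar matrix, so it acts as a damping term that decreases geometrically.

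**Theorem 2 (Global rate).** *Consider Model A or B. Let the initial $W_1$ have orthonormal rows, with $Z_0$ finite. Fix $\tau\ge\lambda_1+\dots+\lambda_r$ and $\beta\in(0,1)$, and put*
$$\kappa=\frac{\tau}{\lambda_r},\qquad R=2(1+\|Z_0\|_F),\qquad\Lambda=\frac{pR^{2p}}{g},\qquad\ell=\log\Big(1+\frac{\kappa\Lambda}{\beta}\Big).$$
*Suppose that*
$$\beta\ell^{3/2}\le10^{-8}\Lambda^{-10},\qquad\alpha=\beta\gamma/\tau.\tag{3}$$
*Then, for almost all initial $W_2,\dots,W_{L-1}$, Algorithm 1 is well defined and the following statements hold, where $\varepsilon_k=2\kappa\Lambda\beta^{-1}(1-2\beta)^k$.*

1. *For all $k\ge0$, $\ \mathcal E_k\le3\Lambda\tau(1-2\beta)^k$.*
2. *For all $k\ge0$, $\ \|K_1^k-I\|\le\varepsilon_k$ and $\|Z_{k+1}\|_F\le(\lambda_{r+1}/\lambda_r+\varepsilon_k)\|Z_k\|_F$.*
3. *All weights converge geometrically. The limits of $W_2,\dots,W_{L-1}$ are orthogonal, and $K_l^k\to I$ for every $l<L$.*

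*Proof.* See Appendix D. □

The choice $\tau=p\,\mathbb E\|y\|^2$ is always allowed. With $\beta$ as large as (3) permits, $\mathcal E_k\le\epsilon\lambda_r$ holds after
$$O\big(\Lambda^{10}\log^{3/2}(\kappa\Lambda)\,\log(\kappa\Lambda/\epsilon)\big)$$
sweeps. We have not optimized the power of $\Lambda$.

For a uniformly random first layer, $Z_0$ has the law of $G_2G_1^{-1}$, where $G_1$ and $G_2$ are standard Gaussian matrices. The bound $\mathbb P(\|G_1^{-1}\|\ge t)\le2.35\sqrt r/t$ from [21], together with Markov's inequality for $\|G_2\|_F^2$, gives $R=O(r\sqrt d)$ with probability $0.99$. So $\Lambda$ is polynomial in $d$ and $1/g$ for fixed $p$.

The ratio $\lambda_{r+1}/\lambda_r$ is the rate of undamped KFAC with unit steps, which corresponds to $S=H$ in (1). In Model B it is zero, so convergence is superlinear. In Model A the KFAC blocks are exact, so the LNGD blocks become proportional to the exact Fisher blocks.

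For linear networks, the small rates and the orthonormal start are needed only for the explicit bounds, at least when the spectrum is simple and positive.

**Theorem 3 (Arbitrary rates).** *Consider Model A with $\lambda_1>\dots>\lambda_d>0$. Fix any $\alpha>0$ and $\beta\in(0,1)$. For almost all initial $W_1,\dots,W_{L-1}$, Algorithm 1 is well defined, $\mathcal E_k\to0$, and*
$$\|Z_{k+1}\|_F\le(\lambda_{r+1}/\lambda_r+o(1))\|Z_k\|_F .$$
*Statement 3 of Theorem 2 also holds.*

*Proof.* See Appendix E. □

## 4 Ablation Analysis

### 4.1 Removing Weight Decay

Consider Model A with $d=4$, $r=2$ and $C=\mathrm{diag}(1,\lambda,0,0)$, where $0<\lambda\le1/100$. Let the initial rows of $W_1$ be $(e_1+e_3)/\sqrt2$ and $(e_2+e_4)/\sqrt2$. Take $\tau=2$, so that $\kappa=2/\lambda$ and $\Lambda$ is an absolute constant. Theorem 2 gives $\mathcal E_k<\lambda/10$ after $O(\log^{5/2}\kappa)$ sweeps.

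**Theorem 4.** *On this instance, let $\beta=0$ and $\alpha>0$. Every well-defined run has $\mathcal E_k\ge\lambda/10$ for all $k\le\lambda^{-1/2}/10$.*

*Proof.* See Appendix F. □

### 4.2 Removing the Degree Condition

The condition on Hermite degrees cannot simply be dropped. Take $r=2$ and $f^*=x_1-\frac14x_1(x_2^2-1)$, which has degrees one and three.

Suppose that $\beta>0$ and that a fixed point has $f_\Pi=f^*$. The first-layer update then gives
$$W_1^\top W_1=\alpha\gamma\,\mathbb E[\nabla f^*f^*x^\top].$$
The $(2,2)$ entry of the expectation is $\frac14-\frac12<0$. Hence no such fixed point exists.

## 5 Conclusion

In the models studied here, LNGD with weight decay stores the omitted backward factor in its weights and moves to a parameterization in which that factor is scalar. This reduces the dependence on the condition number from polynomial to polylogarithmic.

The argument needs the read-out to absorb any invertible linear change of the hidden features, so it does not cover ReLU hidden layers. It also assumes exact gradients and exact arithmetic, and it gives no bound on the transient conditioning of the middle layers. Mini-batch noise and damping remain to be analyzed.

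## References

[1] X. Liu, S. Li, K. Gao, B. Wang. A layer-wise natural gradient optimizer for training deep neural networks. *NeurIPS*, 2024.

[2] S. Amari. Natural gradient works efficiently in learning. *Neural Computation*, 1998.

[3] J. Martens, R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. *ICML*, 2015.

[4] G. Desjardins, K. Simonyan, R. Pascanu, K. Kavukcuoglu. Natural neural networks. *NeurIPS*, 2015.

[5] F. Benzing. Gradient descent on neurons and its link to approximate second-order optimization. *ICML*, 2022.

[6] G. Zhang, J. Martens, R. Grosse. Fast convergence of natural gradient descent for over-parameterized neural networks. *NeurIPS*, 2019.

[7] R. Karakida, K. Osawa. Understanding approximate Fisher information for fast convergence of natural gradient descent in wide neural networks. *NeurIPS*, 2020.

[8] A. Bernacchia, M. Lengyel, G. Hennequin. Exact natural gradient in deep linear networks and its application to the nonlinear case. *NeurIPS*, 2018.

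[9] T. Tong, C. Ma, Y. Chi. Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. *JMLR*, 2021.

[10] X. Xu, Y. Shen, Y. Chi, C. Ma. The power of preconditioning in overparameterized low-rank matrix sensing. *ICML*, 2023.

[11] T. Zhang, B. Moniri, A. Nagwekar, F. Rahman, A. Xue, H. Hassani, N. Matni. On the concurrence of layer-wise preconditioning methods and provable feature learning. arXiv:2502.01763, 2025.

[12] T. Zhang, L. Toso, J. Anderson, N. Matni. Sample-efficient linear representation learning from non-IID non-isotropic data. *ICLR*, 2024.

[13] I. Loshchilov, F. Hutter. Decoupled weight decay regularization. *ICLR*, 2019.

[14] S. Arora, Z. Li, K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*, 2019.

[15] G. Zhang, C. Wang, B. Xu, R. Grosse. Three mechanisms of weight decay regularization. *ICLR*, 2019.

[16] G. Golub, V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM J. Numer. Anal.*, 1973.

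[17] A. Bietti, J. Bruna, L. Pillaud-Vivien. On learning Gaussian multi-index models with gradient flow. arXiv:2310.19793, 2023.

[18] X. Liu, Z. Wen, Y. Zhang. An efficient Gauss–Newton algorithm for symmetric low-rank product matrix approximations. *SIAM J. Optim.*, 2015.

[19] N. Higham. Computing the polar decomposition, with applications. *SIAM J. Sci. Stat. Comput.*, 1986.

[20] J. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.

[21] A. Sankar, D. Spielman, S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.*, 2006.

## A Comparisons with Related Works

The closest results are [10, 11]. The first obtains polylogarithmic dependence on the condition number for matrix sensing from a random start. The second removes the dependence on conditioning in linear representation learning. Both treat finite samples, which we do not do in Model B. Both also build the factor that we omit.

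It is known that weight norms and weight decay tune a scalar learning rate in scale-invariant networks [14, 15]. Theorem 1 gives a matrix-valued effect, in which the stored quantity is the curvature.

Several of our tools come from earlier work.

- Eliminating the output layer is variable projection [16].
- The Hermite description of the resulting multi-index loss follows [17].
- For constant $C$ and $\beta=1/2$, recursion (5) below is the unit-step Gauss–Newton iteration of [18].
- The map in Lemma 2 is a relaxed form of Newton's polar iteration [19].
- The exclusion of saddles in Appendix E follows the strategy of [20].

## B Proof of Theorem 1

In Model B, write $f^*=\sum_j\langle\Gamma_j,\mathcal H_j\rangle$. Here $\mathcal H_j$ are the normalized Hermite tensors and $\Gamma_j$ are $\mathbb R^q$-valued symmetric tensors. Let $\Gamma_j[v]$ denote contraction of one slot with $v$. We use three standard facts:

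- The expansion is an $L^2$ isometry.
- Conditioning on $\Pi x$ replaces $\Gamma_j$ by $\Pi^{\otimes j}\Gamma_j$.
- $\partial_v\langle\Gamma_j,\mathcal H_j\rangle=\sqrt j\,\langle\Gamma_j[v],\mathcal H_{j-1}\rangle$.

With $\mathcal J(\Pi)=\mathbb E\|f_\Pi\|^2$, they give
$$\mathcal J(\Pi)=\sum_j\langle\Gamma_j,\Pi^{\otimes j}\Gamma_j\rangle,\qquad u^\top C(\Pi)v=\sum_jj\,\langle\Gamma_j[u],\Pi^{\otimes(j-1)}\Gamma_j[v]\rangle.\tag{4}$$
In Model A, $\mathcal J(\Pi)=\mathrm{tr}(C\Pi)$. In both models $C$ is the gradient of $\mathcal J$, viewed as a polynomial on symmetric matrices, and $\mathcal E(\Pi)=\mathcal J(\Pi_{\mathcal U})-\mathcal J(\Pi)$.

**Lemma 1.** *With $C=C(\Pi)$,*
$$\mathbb E[\nabla f_\Pi\,y\,x^\top]=\Pi C,\qquad\mathbb E[\nabla f_\Pi\,f_\Pi\,x^\top]=\mathbb E[\nabla f_\Pi\nabla f_\Pi^\top]=\Pi C\Pi.$$

*Proof.* In Model A this follows from $\nabla f_\Pi=\Pi M^\top$. In Model B, replace $y$ by $f^*$. For $\phi\in\{f^*,f_\Pi\}$, Gaussian integration by parts gives
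$$\mathbb E[\langle\partial_uf_\Pi,\phi\rangle\,v^\top x]=\mathbb E\langle\partial_uf_\Pi,\partial_v\phi\rangle+\mathbb E\langle\partial_u\partial_vf_\Pi,\phi\rangle.$$
The last term vanishes by the degree condition. By (4), the first term on the right is $u^\top\Pi Cv$ for $\phi=f^*$, and $u^\top\Pi C\Pi v$ for $\phi=f_\Pi$. □

*Proof of Theorem 1.* Put $V_l=W_l\cdots W_1$. After a sweep, the layers above layer $l$ compute $z\mapsto\gamma f_\Pi(V_l^+z)$. Lemma 1 gives
$$\nabla_{W_1}h=-\gamma(V_1^+)^\top C(I-\gamma\Pi),\qquad K_l=\alpha\gamma\,(V_l^+)^\top CV_l^+.$$
Hence $X=W_1^\top/\sqrt{\alpha\gamma}=QA$ satisfies
$$X'=\gamma X+(I-\gamma\Pi)\,CX(X^\top X)^{-1},\tag{5}$$
and $K_1=A^{-1}HA^{-\top}$.

Since $X(X^\top X)^{-1}=QA^{-\top}$ and $X=QSA^{-\top}$, Eq. (5) reads $X'=(Q+T)PA^{-\top}$. We have $Q^\top T=0$, so (1) defines an orthonormal frame and $A'=N^{1/2}PA^{-\top}$. Therefore $S'=N^{1/2}PS^{-1}PN^{1/2}$. Substituting $P=S-\beta(S-H)$ gives (2). □

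Because $P\succ0$, recursion (5) preserves full rank. We record three further identities. Put
$$G=T^\top T,\qquad\Xi=S-H,\qquad\Theta=\gamma Q_1\Xi Q_1^{-1}.$$
From (5), and from $T^\top CQ=GP$,
$$X'-X=\beta X(K_1-I)+TPA^{-\top},\tag{6}$$
$$\tilde H:=Q'^\top CQ'=N^{-1/2}(H+GP+PG+T^\top CT)N^{-1/2}.\tag{7}$$

In both models $C=\mathrm{diag}(C_1,C_2)$ with respect to $\mathcal U\oplus\mathcal U^\perp$. Compare the two blocks of $(Q+T)P=CQ+\gamma Q\Xi$. Whenever $Z$ and $Z'$ are defined, this gives
$$Z'(C_1+\Theta)=C_2Z+Z\Theta.\tag{8}$$

## C The Middle Layers

**Lemma 2.** *Let $0<\beta<1$. Let invertible matrices $Y_k$ satisfy*
$$Y_{k+1}=E_k(\gamma Y_k+\beta Y_k^{-\top})F_k,\qquad E_k,F_k\to I.$$
*Then $Y_k^\top Y_k\to I$. The convergence is geometric if that of $E_k$ and $F_k$ is.*

*Proof.* Put $b=\max(\gamma,\beta)$ and $\chi(t)=\log(be^t+(1-b)e^{-t})$ for $t\ge0$. Then
$$|\log(\gamma e^u+\beta e^{-u})|\le\chi(|u|).$$
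The upper bound is immediate. The lower bound follows from Jensen's inequality and $\chi(t)\ge(2b-1)t$.

Thus $m_k=\max_i|\log\sigma_i(Y_k)|$ satisfies $m_{k+1}\le\chi(m_k)+e_k$ for large $k$, with $e_k=O(\|E_k-I\|+\|F_k-I\|)$.

Both $\chi(t)$ and $t-\chi(t)$ increase strictly from zero. Fix $\epsilon>0$. Once $e_k<(\epsilon-\chi(\epsilon))/2$ holds for all later $k$, the sequence $m_k$ drops by a fixed amount until it is at most $\epsilon$, and then stays there. So $m_k\to0$. The geometric statement follows from $\chi'(0)=2b-1<1$. □

**Lemma 3.** *Let $0<\beta<1$ and let the initial $W_1$ have full rank. Algorithm 1 is well defined for almost all initial middle layers. If, in addition, the solution of (5) converges geometrically to a full-rank limit with $K_1=I$, then statement 3 of Theorem 2 holds.*

*Proof.* Let $2\le l<L$. Let $V$ and $V'$ be the old and new values of $V_{l-1}$, and put $\tilde x=V^+V'x$. Since $V_l^+=V^+W_l^{-1}$, the update of layer $l$ is
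$$W_l'=\gamma W_l+W_l^{-\top}D(V,V'),\tag{9}$$
where
$$D(V,V')=\alpha\gamma\,(V^+)^\top\,\mathbb E\big[\nabla f_\Pi(\tilde x)\,(y-\gamma f_\Pi(\tilde x))\,x^\top\big]\,V'^+ .$$
The function $D$ is smooth on pairs of full-rank matrices and involves only earlier layers. So (5) and (9) define the trajectories of the hidden layers one after another.

Fix the trajectories of the earlier layers. Each $\det W_l^k$ is a rational function of $W_l^0$. It is nonzero at $W_l^0=tI$ for large $t$, because $W_l^k/t\to\gamma^kI$. Hence all iterates are invertible outside a null set. By Fubini's theorem this holds for all middle layers simultaneously. Induction on the sweeps then identifies these trajectories with those of Algorithm 1.

For convergence, suppose that $V_{l-1}$ converges geometrically to a full-rank limit with $K_{l-1}=I$. Lemma 1 gives $D(V,V)=\beta K_{l-1}$, so $D\to\beta I$ geometrically. Write (9) as
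$$W_l'=(\gamma W_l+\beta W_l^{-\top})\big[I+(\gamma W_l^\top W_l+\beta I)^{-1}(D-\beta I)\big].$$
The inverse in the bracket has norm at most $1/\beta$. By Lemma 2, $W_l^\top W_l\to I$ geometrically.

Since $W_l'-W_l=W_l^{-\top}(D-\beta W_l^\top W_l)$, the layer converges geometrically to an orthogonal matrix. Also $K_l=W_l^{-\top}K_{l-1}W_l^{-1}\to I$. This completes the induction on $l$. Finally, $W_L$ is a smooth function of $V_{L-1}$. □

## D Proof of Theorem 2

Let $C^*=\mathrm{diag}(C_1^*,0)$ be the part of $C(I)$ on $\mathcal U$. Put
$$\varphi(\Pi)=\mathrm{tr}\big(C^*(I-\Pi)\big),\qquad\theta=R^{2-2p},\qquad\mu=\lambda_rR^{-2p}.$$
We will use $4\le R^2\le\Lambda$ repeatedly.

**Lemma 4.** *The following hold for rank-$r$ projectors.*

*(a) If $\|Q_1^{-1}\|\le R$, then $\theta C_1^*\preceq C_1\preceq C_1^*$ and $\|C_2\|=\lambda_{r+1}\le(1-g)\lambda_{\min}(C_1)$.*

*(b) $(g/p)\varphi\le\mathcal E\le\varphi$, and $\varphi\le\mathrm{tr}(ZC_1^*Z^\top)$ when $Z$ is defined.*

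*(c) Put $\Delta=\Pi'-\Pi$ and $\omega=\|C^{*1/2}\Delta C^{*1/2}\|_*$. Then*
$$\|C(\Pi')-C(\Pi)\|\le p\omega,\qquad\mathcal J(\Pi')\ge\mathcal J(\Pi)+\mathrm{tr}(C(\Pi)\Delta)-p\omega\|\Delta\|.$$

*Proof.* The last inequality in (b) follows from $I-Q_1Q_1^\top\preceq Z^\top Z$.

In Model A, parts (a) and (c) are immediate. Part (b) follows from $\mathcal E=\varphi-\mathrm{tr}(C_2Q_2Q_2^\top)$ and $\varphi\ge\lambda_r\|Q_2\|_F^2$.

In Model B, each $\Gamma_j$ is supported on $\mathcal U^{\otimes j}$. So $C_2=0$, and $\Pi$ may be replaced in (4) by $Q_1Q_1^\top$, which lies between $R^{-2}I$ and $I$. This proves (a).

The operator $I-\Pi^{\otimes j}$ is at least $(I-\Pi)\otimes I^{\otimes(j-1)}$, and at most the sum of the $j$ operators of this form, one for each slot. This proves (b).

For (c), let $\mathbf\Gamma$ be the map $v\mapsto(\sqrt j\,\Gamma_j[v])_j$, so that $\mathbf\Gamma^\top\mathbf\Gamma=C^*$. Let $\Pi_t=\Pi+t\Delta$ with $0\le t\le1$, and let $E$ be symmetric. The second derivative of $\mathcal J$ at $\Pi_t$ in the directions $\Delta$ and $E$ is
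$$\mathrm{tr}(Y\mathbf\Gamma\Delta\mathbf\Gamma^\top),\qquad Y=\bigoplus_{j\ge2}(j-1)\,E\otimes\Pi_t^{\otimes(j-2)},$$
where $Y$ is zero on the component $j=1$. Its absolute value is at most $p\|E\|\omega$. Integrate with $E=vv^\top$ for the first bound, and with $E=\Delta$ for the second. □

Now define
$$s_k=\frac\tau\beta(1-2\beta)^k,\qquad\delta_k=\Big\|\frac{\Xi_k}{s_k}-I\Big\|,\qquad\bar\delta=\frac1{80\Lambda^3\sqrt\ell},$$
$$w_k=\mathrm{tr}(T_kP_kT_k^\top),\qquad\Omega_k=\Big(\gamma+\frac{\lambda_{r+1}}{s_k}\Big)\|Z_k\|_F^2.$$
We will show that the following condition holds at every sweep.

**Condition 1.** $\ 1+\|Z_k\|_F^2\le R^2$, $\ \delta_k\le\bar\delta$, and $\varphi_k/s_k\le1/(64\Lambda^2)$.

**Lemma 5.** *Assume (3), and suppose that Condition 1 holds at a sweep. Then $Z'$ is defined, and*
$$H\succeq\mu I,\qquad w\le\varphi,\qquad\|T\|_F^2\le\frac{4w}{s+\mu},\tag{10}$$
$$\mathcal E'\le\mathcal E-w/4,\tag{11}$$
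$$\delta'\le\delta+8\Lambda\frac{\sqrt{w\varphi}}{s}+18\beta^2\frac{s}{s+\mu},\tag{12}$$
$$\Omega'+\frac{R^2}{2\Lambda}\frac{\varphi'}{s'}\le\Omega+8\Lambda^2\bar\delta\,\|T\|_F.\tag{13}$$

*Proof.* By (3), $\beta\le g/4$. In particular $\gamma\ge1/2$ and $s'\ge s/2$.

*Step 1: the size of the step.* Lemma 4(a) gives $H\succeq\theta Q^\top C^*Q\succeq\mu I$. Since $\frac s2I\preceq\Xi\preceq\frac{3s}2I$,
$$P=H+\gamma\Xi\succeq H+\tfrac s4I.$$
This gives the last bound in (10), and also $\|T\|_F^2\le w/\mu$.

The matrix $\hat C=CQH^{-1}Q^\top C$ has rank $r$ and satisfies $\hat C\preceq C$. Hence $\mathrm{tr}\,\hat C\le\mathrm{tr}\,C_1$. Using $P\succeq H$,
$$w\le\mathrm{tr}((I-\Pi)\hat C)=\mathrm{tr}\,\hat C-\mathrm{tr}\,H\le\mathrm{tr}\big(C_1(I-Q_1Q_1^\top)\big)\le\varphi.$$
This proves (10). Condition 1 now gives
$$\|T\|_F\le\frac1{4\Lambda},\qquad\|T\|^2\varphi\le w.\tag{14}$$

*Step 2: the change in the projector.* From (1),
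$$\Delta=Q(N^{-1}-I)Q^\top+QN^{-1}T^\top+TN^{-1}Q^\top+TN^{-1}T^\top.$$
We have $\|C^{*1/2}QT^\top\|_F^2\le w/\theta$ and $\|C^{*1/2}(I-\Pi)\|_F^2=\varphi$. Also
$$0\preceq I-N^{-1}\preceq G,\qquad N^{-1}T^\top=T^\top(I+TT^\top)^{-1}(I-\Pi).$$
Bounding the four terms in order gives
$$\omega\le\frac w\theta+2\sqrt{\frac{w\varphi}\theta}+\|T\|^2\varphi\le\frac4\theta\sqrt{w\varphi}.$$
Thus
$$p\omega\le\Lambda\sqrt{w\varphi}.\tag{15}$$
Moreover $\|\Delta\|\le\|T\|\le2\sqrt{w/s}$, since $\|\Delta\|$ and $\|T\|$ are the sine and tangent of the same angle.

*Step 3: the loss.* By (7), $P\succeq H$ and $\|G\|\le1$,
$$\mathrm{tr}(C\Delta)=\mathrm{tr}\,\tilde H-\mathrm{tr}\,H\ge\mathrm{tr}\big(N^{-1}G(2P-H)\big)\ge w/2.$$
The remainder in Lemma 4(c) is at most $2\Lambda w\sqrt{\varphi/s}\le w/4$. This proves (11).

*Step 4: the lag.* The terms $GP+PG$ in (7) can be large when $H$ is ill-conditioned. They cancel exactly against the change in $S$. Indeed,
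$$PS^{-1}P=P-\beta\Xi+\beta^2\Xi S^{-1}\Xi,\qquad NPN=P+GP+PG+GPG.$$
Together with $P-H=\gamma\Xi$, these identities give
$$\begin{aligned}S'-\tilde H={}&\gamma N^{-1/2}\Xi N^{-1/2}-\beta N^{1/2}\Xi N^{1/2}+\beta^2N^{1/2}\Xi S^{-1}\Xi N^{1/2}\\&+N^{-1/2}(GPG-T^\top CT)N^{-1/2}.\end{aligned}$$
We estimate the contributions to $\Xi'=S'-H'$ as follows.

- The first two terms differ from $(1-2\beta)\Xi$ by at most $\|G\|\|\Xi\|\le6w$.
- The third has norm at most $9\beta^2s^2/(s+\mu)$, because $\|N\|\le2$ and $S\succeq\frac12(s+\mu)I$.
- In the fourth, $\|GPG\|\le w$ and $\|T^\top CT\|\le\|T\|^2(\varphi+\lambda_r)\le(1+\Lambda)w$.
- Lemma 4(c) and (15) give $\|H'-\tilde H\|\le\Lambda\sqrt{w\varphi}$.

Since $w\le\sqrt{w\varphi}$ and $\Lambda\ge4$,
$$\|\Xi'-(1-2\beta)\Xi\|\le4\Lambda\sqrt{w\varphi}+\frac{9\beta^2s^2}{s+\mu}.$$
Dividing by $s'$ proves (12).

*Step 5: the angles.* Split $T$ into blocks as we split $Q$. By (14), $Q_1+T_1$ is invertible, and its inverse has norm at most $2R$. So $Z'$ is defined, and
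$$Z'-Z=(T_2-ZT_1)(Q_1+T_1)^{-1}.$$
Hence $\|Z'-Z\|_F\le2R^2\|T\|_F$ and $\|Z'\|_F\le2R$.

Rewrite (8) as
$$Z'(C_1+\gamma sI)=(C_2+\gamma sI)Z+(Z-Z')(\Theta-\gamma sI),$$
where $\|\Theta-\gamma sI\|\le\gamma sR\bar\delta$. Put $b=\mathrm{tr}(Z'C_1Z'^\top)$ and $c=\lambda_{r+1}$. Taking the inner product with $Z'$ gives
$$b+\gamma s\|Z'\|_F^2\le\frac{c+\gamma s}2\big(\|Z\|_F^2+\|Z'\|_F^2\big)+4sR^4\bar\delta\|T\|_F.$$
After multiplying by $2/s$ and rearranging,
$$\Omega'+\frac{2b}s-c\Big(\frac1s+\frac1{s'}\Big)\|Z'\|_F^2\le\Omega+8\Lambda^2\bar\delta\|T\|_F.$$

Lemma 4(a) gives $c\|Z'\|_F^2\le(1-g)b$, and $\beta\le g/4$ gives $1/s+1/s'\le(2+g)/s$. So the left side is at least $\Omega'+gb/s$. Finally, $b\ge\theta\varphi'$ by Lemma 4, $g\theta\ge R^2/\Lambda$, and $s\le2s'$. This proves (13). □

*Proof of Theorem 2.* We first analyze recursion (5), and prove Condition 1 by induction.

Initially $S_0=(\gamma/\alpha)I=s_0I$. Therefore
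$$\delta_0\le\beta,\qquad\varphi_0/s_0\le\beta,\qquad\Omega_0\le\|Z_0\|_F^2,$$
and Condition 1 holds at $k=0$. Suppose that it holds for all $k<n$. Put
$$u=\max\Big\{1,\sum_{k\le n}\frac{\varphi_k}{s_k}\Big\},\qquad v=\sum_{k<n}\frac{w_k}{s_k}.$$
Since $2\beta s_k/(s_k+\mu)\le\log(s_k+\mu)-\log(s_{k+1}+\mu)$,
$$\sum_{k\ge0}\frac{s_k}{s_k+\mu}\le\frac{\log(1+s_0/\mu)}{2\beta}\le\frac\ell{2\beta}.\tag{16}$$
This is the only place where $\kappa$ enters the induction.

Divide (11) by $s_k$, use $1/s_k=(1-2\beta)/s_{k+1}$, and sum. With $\mathcal E\le\varphi$, this gives
$$\frac{\mathcal E_n}{s_n}+\frac v4\le\beta+2\beta u\le3\beta u.\tag{17}$$
By (10), (16), (17) and the Cauchy–Schwarz inequality,
$$\sum_{k<n}\|T_k\|_F\le2\sqrt{\frac{v\ell}{2\beta}}\le5\sqrt{u\ell}.$$
Summing (13) now gives
$$\Omega_n+\frac{R^2}{2\Lambda}\sum_{k=1}^n\frac{\varphi_k}{s_k}\le\|Z_0\|_F^2+\frac{\sqrt u}{2\Lambda}.\tag{18}$$
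Since $\|Z_0\|_F\le R/2$, we obtain $u\le\max\{1,\ \beta+\Lambda/2+\sqrt u/4\}$. Hence $u\le\Lambda$ and $v\le12\beta\Lambda$.

We can now check the three parts of Condition 1 at $k=n$.

- By (18), $\gamma\|Z_n\|_F^2\le\|Z_0\|_F^2+\frac14$. Thus $1+\|Z_n\|_F^2\le R^2$.
- By (12), (16) and (3),
$$\delta_n\le\beta+8\Lambda\sqrt{uv}+9\beta\ell\le28\Lambda^2\sqrt\beta+10\beta\ell\le\bar\delta.$$
- By (17), Lemma 4(b) and (3),
$$\varphi_n/s_n\le3(p/g)\beta\Lambda\le\beta\Lambda^2\le1/(64\Lambda^2).$$

This completes the induction. Eq. (17) now gives $\mathcal E_k\le3\beta\Lambda s_k$, which is statement 1.

For statement 2, note that $2s_k/\mu\le\varepsilon_k$. Since $I-K_1=A^{-1}\Xi A^{-\top}$ and $S\succeq\mu I$, we have $\|K_1-I\|\le2s/\mu$. Also $\|\Theta\|\le2s$, and $\Theta$ has a positive semidefinite symmetric part because $R\bar\delta\le1$. So (8) gives
$$\|Z'\|_F\le\frac{\lambda_{r+1}+2s}{\lambda_{\min}(C_1)}\|Z\|_F\le\Big(1-g+\frac{2s}\mu\Big)\|Z\|_F.$$

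Finally, $S_k$ is bounded above and below, and both $K_1^k-I$ and $T_k$ tend to zero geometrically. By (6), $X_k$ converges geometrically to a full-rank limit. Lemma 3 gives well-definedness and statement 3. □

## E Proof of Theorem 3

Here $C$ is constant, and $\lambda_dI\preceq H\preceq\lambda_1I$. Start (5) at any full-rank $X_0$.

*Step 1: the rotations tend to zero.* The loss need not decrease, so we construct another monotone quantity. Define symmetric matrices by
$$Y_0=0,\qquad Y'=N^{-1/2}(Y+GP+PG)N^{-1/2}.$$
By (7) and induction, $Y\preceq H$ at every sweep.

If $\beta\le1/2$, then also $Y\preceq S$ at every sweep. The induction step is
$$\begin{aligned}N^{1/2}S'N^{1/2}=NPS^{-1}PN&\succeq NP+PN-S\\&=(1-2\beta)S+2\beta H+GP+PG\\&\succeq Y+GP+PG.\end{aligned}$$
In this case $2P-Y\succeq P\succeq\beta\lambda_dI$. If $\beta>1/2$, then $2P-Y\succeq2P-H\succeq(2\beta-1)\lambda_dI$.

In either case, for a constant $c>0$,
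$$\mathrm{tr}\,Y'-\mathrm{tr}\,Y=\mathrm{tr}\big(N^{-1}G(2P-Y)\big)\ge c\,\mathrm{tr}(N^{-1}G).$$
Since $\mathrm{tr}\,Y\le\mathrm{tr}\,C$, it follows that $T_k\to0$.

*Step 2: convergence to an invariant subspace.* By (1), $Q_{k+1}-Q_k\to0$ and $H_{k+1}-H_k\to0$. The matrix $O=H^{-1/2}A$ satisfies
$$O'=H'^{-1/2}N^{1/2}H^{1/2}(\gamma O+\beta O^{-\top}).\tag{19}$$
Lemma 2 gives $K_1=(O^\top O)^{-1}\to I$. Hence $S-H\to0$, $P$ is bounded, and $(I-\Pi)CQ=TP\to0$.

Every limit point of $\Pi_k$ is therefore a spectral projector of $C$. There are finitely many of these, and $\Pi_{k+1}-\Pi_k\to0$. So $\Pi_k$ converges to one of them, say $\Pi_*$, and $X_kX_k^\top\to C\Pi_*$.

*Step 3: suboptimal limits have measure zero.* Recursion (5) commutes with right multiplication by orthogonal matrices. It therefore induces an analytic map $F:XX^\top\mapsto X'X'^\top$ on the connected manifold of positive semidefinite matrices of rank $r$.

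In an eigenbasis of $C$, Eq. (5) reads
$$e_j^\top X'=e_j^\top X\big[\gamma(I-K_1)+\lambda_j(X^\top X)^{-1}\big].$$
If $\Pi_*$ is suboptimal, its range contains some $e_i$ and omits some $e_j$ with $\lambda_j>\lambda_i$. At the fixed point $C\Pi_*$, the derivative of $F$ multiplies the $(j,i)$ entry of a tangent vector by $\lambda_j/\lambda_i$. So it has an eigenvalue larger than one.

In a chart, split the space into the unstable and center-stable subspaces of this derivative. For some $\epsilon>0$, choose norms in which the derivative expands the first by at least $1+3\epsilon$ and the second by at most $1+\epsilon$. Use the maximum of the two norms, and take a ball on which the nonlinear remainder is $\epsilon$-Lipschitz.

Suppose the unstable component of the difference between two points in this ball is at least as large as the other component. Then it remains so after one step, and it grows by a factor of at least $1+2\epsilon$. Thus the set of points whose orbits stay in the ball meets each translate of the unstable subspace at most once. By Fubini's theorem, this set is null.

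As $t\to\infty$, the maps $\mathcal S\mapsto t^{-1}F(t\mathcal S)$ converge locally in $C^1$ to multiplication by $\gamma^2$. So the critical set of $F$ is a proper analytic subset, and preimages of null sets under $F$ are null. The same is true for the submersion $X\mapsto XX^\top$. A countable union over the sweeps shows that $\Pi_*=\Pi_{\mathcal U}$ for almost every $X_0$.

*Step 4: the rate.* For such $X_0$ we have $Z_k\to0$ and $\Theta_k\to0$. Eq. (8) gives the stated contraction factor. Since $T_k=O(\|Z_k\|)$, Eq. (19) and Lemma 2 show that $K_1\to I$ geometrically. By (6), $X_k$ converges geometrically to a full-rank limit. Lemma 3 completes the proof. □

## F Proof of Theorem 4

The two columns of $X$ stay in the orthogonal planes $\mathrm{span}(e_1,e_3)$ and $\mathrm{span}(e_2,e_4)$, and they evolve independently. Let $\vartheta_i$ be the angle of column $i$ to $e_i$, and let $S_i$ be its squared length. Initially $\vartheta_i=\pi/4$ and $S_i=1/\alpha$. The excess loss is
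$$\mathcal E=\sin^2\vartheta_1+\lambda\sin^2\vartheta_2.$$
With $\beta=0$, Theorem 1 gives
$$t_i=\frac{\lambda_i\sin\vartheta_i\cos\vartheta_i}{S_i},\qquad\vartheta_i'=\vartheta_i-\arctan t_i,\qquad S_i'=S_i(1+t_i^2).$$
In particular, the lengths never decrease.

If $\alpha\le\lambda^{-1/2}$, then $\vartheta_2$ changes by at most $\sqrt\lambda/2$ per sweep. For $k\le\lambda^{-1/2}/10$ it stays within $0.05$ of $\pi/4$, so $\mathcal E_k\ge\lambda/10$.

If $\alpha>\lambda^{-1/2}\ge10$, the step from $k=0$ has $t_1=\alpha/2>5$. It leaves $\vartheta_1\in(-\pi/4,-0.58)$ and $S_1\ge\alpha/4$. Each later sweep changes $\vartheta_1$ by at most $2/\alpha<2\sqrt\lambda$. Thus $0.38\le|\vartheta_1|\le0.99$ for all $k\le\lambda^{-1/2}/10$, and $\mathcal E_k\ge\sin^2(0.38)>1/10$. □
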